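\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textsc{When Is Equal Treatment the Cheapest Way to Coordinate?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heijmans (2023) derives the subsidy scheme under which all players of a global game switch actions at a common signal. It treats identical players identically. We ask whether it is the cheapest way to obtain the expected adoption it generates. For identical players, a Myerson-regular prior, and small noise, we find a critical value $\kappa^*\in(1,2]$ for the curvature of the prior at the target. Below it, the symmetric scheme is the only cheapest scheme. Above it, every cheapest scheme discriminates, by amounts that stay bounded away from zero although the savings vanish with the noise. A nondecreasing hazard rate, or curvature at most 1, thus guarantees equal treatment, and no larger bound works for all games. The critical value equals 2, the boundary of regularity, in all games if and only if the noise is uniform.
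\end{abstract}

\section{Introduction}

A government that wants firms to adopt a network technology can offer each of them the same subsidy. It can also pay a few firms generously and let the others follow for little. Under complete information, the second approach is the cheaper way to rule out coordination failure, even when firms are identical \citep{segal2003,winter2004}. \citet{heijmans2023} arrives at the first approach. In his global game, exactly one scheme makes every player adopt when and only when his signal exceeds a target $\tx$. That scheme is symmetric for identical players, is continuous in the parameters, and does not rely on making adoption dominant at the target.

This uniqueness comes from requiring that all players switch at exactly the same signal. No costs are compared. Yet a Planner who cares about adoption has many other options. If she spreads the switching points over an interval as narrow as the noise, behavior hardly changes, but the players' beliefs at their switching points change a great deal, and so do the subsidies they need. The schemes obtained in this way range from equal treatment to divide and conquer. With identical players, they all yield the same outcome at the same cost once the noise has vanished. This paper asks which of them is cheapest when the noise is small but positive.

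The answer depends on the prior, which drops out of the usual limit analysis. Let $G$ be the prior distribution of the state and $g$ its density, and call
\[
\kappa(x)=-\frac{(1-G(x))\,g'(x)}{g(x)^2}
\]
its \emph{curvature}. The hazard rate of the prior is nondecreasing when $\kappa\le1$ everywhere, and the prior is regular in the sense of \citet{myerson1981} when $\kappa\le 2$ everywhere.

Our first result concerns identical players, a regular prior, and small noise. It gives a formula for a critical curvature $\kappa^*\in(1,2]$ that depends only on the externalities and the noise distribution. If $\kappa(\tx)<\kappa^*$, Heijmans's scheme is exactly the unique minimizer of expected spending, given expected adoption. If $\kappa(\tx)>\kappa^*$, every minimizer pays identical players amounts whose spread does not vanish with the noise. Even then, the limiting scheme makes neither action dominant for anyone at the target.

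Our second result determines the range of $\kappa^*$. For every smooth noise density, $\kappa^*$ tends to 1 in large games where the project needs everyone. The hazard rate condition is therefore sharp. At the other end, $\kappa^*=2$ in all games if and only if the noise is uniform. The proof rests on an inequality for the order statistics of shifted uniform variables.

Two extensions follow. When $\kappa<1$ everywhere, equal treatment of identical players is optimal for any Planner with a convex value of adoption, below a noise level that does not depend on the number of players. When players are not identical and noise is small, a common switching point is never cheapest.

\vspace{3mm}
\textit{Related literature.}---The model and the benchmark scheme are those of \citet{heijmans2023}. Divide-and-conquer schemes are studied by \citet{segal2003}, \citet{winter2004}, and \citet{bernstein2012}. \citet{chan2025} shows that in weighted potential games such a scheme is optimal under all selection criteria more pessimistic than potential maximization, which is the criterion that global games deliver in the limit \citep{fmp2003}. For identical players, that limit criterion leaves divide and conquer tied with equal treatment. We break the tie, and with a regular prior it is never broken in favor of divide and conquer.

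The closest cost-minimization exercise in a global game is \citet{sakovics2012}, who ask which of several heterogeneous groups to target. Their belief constraint, according to which beliefs at the switching points are uniform on average, is the source of the tie just mentioned. \citet{leister2022} study a planner who values adoption in a network. In \citet{luoyang}, a principal in a global game differentiates among identical agents by issuing securities that differ in their sensitivity to the project's value. \citet{halac2021} restore equal treatment through private, random offers. Our Planner has only public, fixed subsidies. We know of no earlier result that ties equal treatment in this setting to the hazard rate or the regularity of the prior.

Several of our tools are borrowed. Lemma~\ref{lem:unique} uses the translation argument of \citet{carlsson1993} and \citet{fmp2003}. Describing beliefs at switching points by a random ranking of the players follows the logic of \citet{mot2023}. The effect of a sloping prior on a player's belief about his rank is central to \citet{msy2016}.

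Section~\ref{sec:example} explains the two forces at work in an example, and Section~\ref{sec:game} sets up the game. Section~\ref{sec:results} states the theorems, which Section~\ref{sec:analysis} derives from five lemmas. Section~\ref{sec:ext} contains the extensions and Section~\ref{sec:concl} concludes. Proofs not given in the text are collected in the Appendix.

\section{A Simple Example}\label{sec:example}

Two firms decide whether to adopt. An adopter earns $x$ plus its subsidy, and a further $b>0$ if the other firm adopts too. Staying out pays $c_0$. Firm $i$ observes $x+\ve\eta_i$, where the errors are i.i.d.\ on $[-1/2,1/2]$ with mean zero.

Start with a uniform prior. A common switching point $\tx$ requires the subsidy $s^*=c_0-\tx-b/2$. Suppose the Planner instead has firm 1 switch at $\tx-\ve t/2$ and firm 2 at $\tx+\ve t/2$, which leaves expected adoption unchanged. Put $\phi(t)=\Pr(0<\eta_2-\eta_1<t)$. At its switching point, firm 1 expects the other firm to adopt with probability $1/2-\phi(t)$, and firm 2 with probability $1/2+\phi(t)$. The required subsidies are
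\[
s_1=s^*+b\phi(t)+\ve t/2,\qquad s_2=s^*-b\phi(t)-\ve t/2 .
\]
As $t$ runs from 0 to 1, the scheme moves from equal treatment to divide and conquer while $s_1+s_2$ stays fixed. But the larger subsidy is claimed more often. Expected spending rises by about $\ve g(\tx)\,b\,t\phi(t)$. This \emph{take-up effect} favors equal treatment.

Now let the prior density slope downward. A firm then infers that its signal probably overstates the state, so that the other firm has probably seen a lower signal. With a common switching point, this inference makes both firms a little pessimistic, and the Planner must compensate them whenever they adopt. With switching points far apart, each firm at its switching point knows what the other does, and this compensation is not needed. This \emph{inference effect} favors discrimination. By Lemma~\ref{lem:expansion} below, the two effects together change spending by
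\[
\ve g(\tx)\,b\left[t\phi(t)-\kappa(\tx)\left(t\phi(t)-\int_0^t\phi\right)\right]+O(\ve^2).
\]
The bracket is positive for every $t>0$ if $\kappa(\tx)\le1$. It is negative for small $t$ if $\kappa(\tx)>2$. In between, its sign depends on the noise distribution.

\section{The Game}\label{sec:game}

There are $N\ge2$ players, each of whom either adopts (action 1) or does not (action 0). If $n$ opponents adopt, player $i$ earns $x+w_i(n)+s_i$ from adopting and $c_i$ otherwise. The scheme $s=(s_i)$ is announced publicly before the state $x$ is drawn. A negative $s_i$ is a tax. Each $w_i:\{0,\dots,N-1\}\to\R$ is nondecreasing and not constant. Subtracting the same number from $w_i$ and $c_i$, we normalize
\[
\sum_{n=0}^{N-1}w_i(n)=0 .
\]
Players are \emph{identical} if $w_i=w$ and $c_i=c$ for all $i$. In a \emph{unanimity game} they are identical and $w(0)=\dots=w(N-2)<w(N-1)$.

The state has distribution $G$ on $\X=[\underline X,\overline X]$, with a strictly positive and twice continuously differentiable density $g$. We write $\bar G=1-G$. Player $i$ observes $x+\ve\eta_i$. The errors $\eta_i$ are independent of each other and of $x$. They share a distribution $F$ whose density $f$ is continuous on $[-1/2,1/2]$ and zero elsewhere. We call the noise \emph{smooth} if $f$ is infinitely differentiable on all of $\R$.

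Like \citet{heijmans2023}, we consider only schemes that keep both dominance regions inside $\X$. A scheme is \emph{permissible} if
\begin{equation}\label{eq:perm}
\underline X+\ve\le c_i-s_i-w_i(n)\le\overline X-\ve\qquad\text{for all }i\text{ and }n.
\end{equation}

\subsection{Concepts and notation}

\textit{Spreads and constants.} For a vector $v$, the spread is $\|v\|=\max_i v_i-\min_i v_i$, and $v_{(1)}\le v_{(2)}\le\cdots$ are its ordered entries. In particular, $\|w_i\|=w_i(N-1)-w_i(0)$. The vector of ones is $\one$. The letters $\gamma$ and $K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the primitives but not on $\ve$ or on the scheme.

\textit{Signals.} Let $Y=[\underline X+\ve/2,\overline X-\ve/2]$. For $t\in Y$ define
\[
q(t)=\E\,\bar G(t-\ve\eta_1),\qquad h(t)=\E\,g(t-\ve\eta_1),\qquad m(t)=q(t)/h(t).
\]
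Thus $q(t)$ is the probability that a signal exceeds $t$, and $h=-q'$ is the signal density. Conditioning on player $i$ observing $t$ reweights the distribution of the errors by $\rho_t(\eta_i)=g(t-\ve\eta_i)/h(t)$. His posterior mean of the state is $\mu(t)=\E[\rho_t(\eta_i)(t-\ve\eta_i)]$.

\textit{Ranks.} Suppose each player $i$ adopts when his signal is at least $y_i\in Y$, his \emph{switching point}. He then adopts when the state is at least $T_i=y_i-\ve\eta_i$. His \emph{rank} $R_i=\#\{j:T_j<T_i\}$ is the number of opponents who adopt when his signal is exactly $y_i$. He is indifferent at that signal if and only if $s_i$ equals
\begin{equation}\label{eq:S}
S_i(y)=c_i-\mu(y_i)-\E\left[\rho_{y_i}(\eta_i)\,w_i(R_i)\right].
\end{equation}
Given a target $\tx$, we write $y=\tx\one+\ve z$. Then $R_i=\#\{j:z_j-\eta_j<z_i-\eta_i\}$, so the function
\[
W_i(z)=\E\,w_i(R_i),\qquad z\in\R^N,
\]
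involves neither $\ve$ nor the prior. We write $R_i^0$ for the rank at $z=0$. It is uniformly distributed, so $W(0)=0$. Since $\rho_t=1+O(\ve)$,
\begin{equation}\label{eq:Sapprox}
S_i(y)=c_i-y_i-W_i(z)+O(\ve).
\end{equation}

\textit{Curvature.} We have $(\bar G/g)'=\kappa-1$, and the virtual value $x-\bar G(x)/g(x)$ has derivative $2-\kappa(x)$. The prior is \emph{regular} if $\kappa\le2$ on $\X$. For example, if $\underline X>0$ and $g(x)$ is proportional to $x^{-2}$, then $\kappa(x)=2(1-x/\overline X)$. Regular priors of this form produce every curvature in $(0,2)$.

\section{Cheapest Subsidies}\label{sec:results}

\subsection{The Planner's Problem}

Fix a target $\tx\in\X$ whose distance from both ends of $\X$ exceeds $\max_i\|w_i\|$. Lemma~\ref{lem:unique} shows that, for small $\ve$, each permissible scheme $s$ induces an essentially unique equilibrium, whose switching points solve $S(y)=s$. The scheme of \citet{heijmans2023} is $\tilde s=S(\tx\one)$. By \eqref{eq:Sapprox}, it is permissible for small $\ve$ and $\tilde s_i\to c_i-\tx$, which is his formula under our normalization.

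The Planner wants the expected number of adopters that $\tilde s$ delivers, at the lowest expected outlay. Call $y\in Y^N$ \emph{feasible} if $S(y)$ is permissible and
\begin{equation}\label{eq:adopt}
\sum_i q(y_i)=Nq(\tx).
\end{equation}
A scheme $S(y)$ is \emph{cheapest} if $y$ minimizes
\[
C(y)=\sum_i q(y_i)S_i(y)
\]
among feasible vectors. The feasible set is compact and $C$ is continuous, so a cheapest scheme exists for small $\ve$.

\subsection{Equal Treatment and Discrimination}

Let players be identical. For $z\in\R^N$ and $\kappa\in\R$, define
\[
B(z)=z\cdot W(z),\qquad D(z)=\int_0^1z\cdot W(tz)\dd t,\qquad J_\kappa(z)=B(z)-\kappa\,[B(z)-D(z)].
\]
The two terms of $J_\kappa$ are the take-up effect and the inference effect. The \emph{critical curvature} is
\begin{equation}\tag{$*$}\label{eq:kstar}
\kappa^*=\inf_{\|z\|>0}\frac{B(z)}{B(z)-D(z)} .
\end{equation}
It depends only on $N$, $w$, and $F$.

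\begin{theorem}\label{thm:main}
Let players be identical and put $\kappa=\kappa(\tx)$. Then $1<\kappa^*\le2$, and:
\begin{itemize}
\item[(i)] If the prior is regular and $\kappa<\kappa^*$, then $\tilde s$ is the only cheapest scheme for all sufficiently small $\ve$.
\item[(ii)] If $\kappa>\kappa^*$, there is $\delta>0$ such that, for all sufficiently small $\ve$, every cheapest scheme satisfies $\max_i s_i-\min_i s_i\ge\delta$.
\item[(iii)] If the prior is regular, every limit point of cheapest schemes as $\ve\to0$ has the form $s_i=c-\tx-W_i(z)$, where $z$ minimizes $J_\kappa$ on $\R^N$. Under any such scheme, adoption by all and adoption by none are both strict equilibria of the complete information game at state $\tx$.
\end{itemize}
\end{theorem}

The next result shows that neither bound on $\kappa^*$ can be improved.

\begin{theorem}\label{thm:range}
Let players be identical.
\begin{itemize}
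\item[(i)] We have $\kappa^*=2$ for all $N$ and all $w$ if and only if $F$ is uniform.
\item[(ii)] If the noise is smooth, then $\kappa^*\to1$ in unanimity games as $N\to\infty$.
\item[(iii)] If the noise is smooth, $N\ge3$, and $w$ is convex or concave but not affine, then $\kappa^*<2$.
\end{itemize}
\end{theorem}

Together, the theorems say exactly what a Planner must know about a regular prior to be sure of equal treatment in every game.

\begin{corollary}
Let players be identical and the prior regular. If $\kappa(\tx)\le1$, as holds when the hazard rate is nondecreasing, then for any $N$, $w$, and $F$ the scheme $\tilde s$ is the only cheapest scheme for small $\ve$. If $\kappa(\tx)>1$, then for any smooth noise and any unanimity game with enough players, every cheapest scheme discriminates for small $\ve$.
\end{corollary}

\section{Analysis}\label{sec:analysis}

We first establish that schemes and switching points correspond one to one. We then expand the Planner's outlay around the symmetric scheme and show that, under a regular prior, distant switching points can be ignored. Theorem~\ref{thm:main} follows from these steps. The last step treats uniform noise.

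\subsection{Equilibrium and Ranks}

Because the cost differences at issue are of order $\ve$, we need uniqueness at positive noise and not only in the limit. Let $L=\max_{\X}|(\log g)''|$.

\begin{lemma}\label{lem:unique}
Suppose that
\begin{equation}\label{eq:small}
\ve L\,(\ve+\max\nolimits_i\|w_i\|)<1 .
\end{equation}
For every permissible $s$, exactly one $y\in Y^N$ solves $S(y)=s$. Up to behavior at the switching points, switching at $y$ is the only equilibrium and the only strategy vector that survives iterated strict dominance.
\end{lemma}

For the rest of this section players are identical. Put $\omega(z)=\min\{\|z\|,\|z\|^2\}$ and $\bar z=\sum_iz_i/N$.

\begin{lemma}\label{lem:D}
\begin{itemize}
\item[(i)] $D$ is convex and twice continuously differentiable, with $\nabla D=W$ and $\sum_iW_i=0$. Adding a multiple of $\one$ to $z$ leaves $W$, $B$, and $D$ unchanged.
\item[(ii)] There is $\lambda>0$ such that $\nabla^2D(0)z=\lambda(z-\bar z\one)$ for all $z$.
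\item[(iii)] $\gamma\,\omega(z)\le D(z)<B(z)\le K\omega(z)$ whenever $\|z\|>0$.
\end{itemize}
\end{lemma}

Since the Hessian of $D$ is symmetric, part (i) gives
\begin{equation}\label{eq:grad}
\partial_iJ_\kappa(z)=W_i(z)+(1-\kappa)\,z\cdot\nabla W_i(z).
\end{equation}

\subsection{The Cost of Discrimination}

\begin{lemma}\label{lem:expansion}
Uniformly over feasible $y=\tx\one+\ve z$,
\[
C(y)-C(\tx\one)=\ve\,g(\tx)\,J_{\kappa(\tx)}(z)+O\!\left(\ve^2\|z\|^2\right).
\]
\end{lemma}

The remainder shrinks quadratically with $\|z\|$. This is what allows us to conclude that $\tilde s$ is exactly cheapest, and not just close to a cheapest scheme.

\begin{lemma}\label{lem:far}
If the prior is regular, then $C(y)-C(\tx\one)\ge\gamma\|y\|-K\ve$ for all feasible $y$.
\end{lemma}

\subsection{Characterization}

We now prove Theorem~\ref{thm:main}. Two observations will be used repeatedly. Because $q$ is strictly decreasing, every feasible $y$ has $\min_iz_i\le0\le\max_iz_i$. Conversely, for any fixed $z$ there is $a\in[\min_iz_i,\max_iz_i]$ such that $\tx\one+\ve(z-a\one)$ satisfies \eqref{eq:adopt}. By \eqref{eq:Sapprox} and the position of $\tx$, this vector is feasible for small $\ve$. We call it the \emph{feasible translate} of $z$.

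By Lemma~\ref{lem:D}(iii), the ratio in \eqref{eq:kstar} is at least $1+D/B\ge1+\gamma/K$. By Lemma~\ref{lem:D}(ii), $B/D\to2$ as $\|z\|\to0$, so the ratio tends to 2. Hence $1<\kappa^*\le2$.

Suppose the prior is regular and $\kappa<\kappa^*$. Since $0\le B-D\le B/\kappa^*$,
\begin{equation}\label{eq:Jpos}
J_\kappa\ge\min\{1,1-\kappa/\kappa^*\}\,B\ge\gamma\,\omega .
\end{equation}
If $y$ is feasible and $C(y)\le C(\tx\one)$, Lemma~\ref{lem:far} bounds $\|z\|$ by a constant, so that $\|z\|^2\le K\omega(z)$. Lemma~\ref{lem:expansion} then gives $0\ge\ve(\gamma-K\ve)\,\omega(z)$. For small $\ve$ this forces $\|z\|=0$, and hence $y=\tx\one$. This proves part (i).

Suppose $\kappa>\kappa^*$. Some vector makes $J_\kappa$ negative, and by Lemma~\ref{lem:expansion} its feasible translate saves at least $\gamma\ve$ when $\ve$ is small. Lemmas~\ref{lem:D} and~\ref{lem:expansion} also show that no feasible $y$ saves more than $K\ve\|z\|^2$. So $\|z\|$ is bounded away from zero at every cheapest scheme. Next,
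\[
B(z)\le(z-\bar z\one)\cdot\big(\ve z+W(z)\big)\le N\|z\|\,\|\ve z+W(z)\| .
\]
Combining this with \eqref{eq:Sapprox} and Lemma~\ref{lem:D}(iii) yields
\begin{equation}\label{eq:spread}
\|S(y)\|\ge\gamma\min\{1,\|z\|\}-K\ve ,
\end{equation}
which proves part (ii).

For part (iii), take cheapest schemes converging to $s$ as $\ve\to0$. By Lemma~\ref{lem:far}, the associated vectors $z^\ve$ are bounded, so along a subsequence they converge to some $z$. By \eqref{eq:Sapprox}, $s_i=c-\tx-W_i(z)$. Comparing $z^\ve$ with the feasible translate of any $z'$ gives $J_\kappa(z^\ve)\le J_\kappa(z')+O(\ve)$, so $z$ minimizes $J_\kappa$. At state $\tx$, player $i$ gains $w(n)-W_i(z)$ from adopting when $n$ opponents do. It remains to show that $w(0)<W_i(z)<w(N-1)$. If $W_i(z)$ were equal to either bound, $z$ would be a global extremum of $W_i$, so $\nabla W_i(z)=0$. Then \eqref{eq:grad} and $\nabla J_\kappa(z)=0$ would give $W_i(z)=0$. This is impossible because $w(0)<0<w(N-1)$. The proof of Theorem~\ref{thm:main} is complete.

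\subsection{Uniform Noise}\label{sec:uniform}

The hardest part of Theorem~\ref{thm:range} is that uniform noise gives $\kappa^*=2$ in every game. We reduce it to the following inequality, in which $\E[Z;A]$ denotes the expectation of $Z$ times the indicator of $A$.

\begin{lemma}\label{lem:uniform}
Let $U_1,\dots,U_M$ be independent and uniform on $[0,1]$, let $p_1,\dots,p_M\ge0$, and put $\xi_i=U_i-p_i$. Let $[k]$ be the index of the $k$-th smallest $\xi_i$. Then, for $k=1,\dots,M$,
\[
\E\big[U_{[k]}\,;\,\xi_{(k)}>0\big]\le\frac{k}{M+1}.
\]
\end{lemma}

Let $F$ be uniform and put $U_i=1/2-\eta_i$. We must show that $J_2\ge0$. The function $J_2$ is linear in $w$, and every $w$ is a nonnegative combination of the steps
\[
w^k(n)=1_{\{n\ge k\}}-\frac{N-k}{N},\qquad k=1,\dots,N-1 .
\]
So we may take $w=w^k$. Consider a player $j$ with $z_j=\max_iz_i$, and set $p_i=z_j-z_i$ for his $M=N-1$ opponents. His rank is at least $k$ exactly when $U_j>\xi_{(k)}$. As $\xi_{(k)}\le1$,
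\[
W_j(z)=\frac kN-\E\big[\xi_{(k)}\,;\,\xi_{(k)}>0\big].
\]
Differentiating $W_j(tz)$ at $t=1$ gives $z\cdot\nabla W_j(z)=\E[p_{[k]}\,;\,\xi_{(k)}>0]$. By \eqref{eq:grad} and Lemma~\ref{lem:uniform},
\[
\partial_jJ_2(z)=\frac kN-\E\big[U_{[k]}\,;\,\xi_{(k)}>0\big]\ge0 .
\]
Now take any $z$ and follow the path $t\mapsto(\min\{z_i,t\})_i$ from $t=\min_iz_i$ to $t=\max_iz_i$. The path starts at a constant vector, where $J_2=0$, and it raises only maximal coordinates. Hence $J_2(z)\ge0$. The other claims of Theorem~\ref{thm:range} are proved in the Appendix.

\subsection{Discussion}

\citet{heijmans2023} emphasizes four properties of his scheme: symmetry, uniqueness, continuity, and the absence of dominance. For identical players and a regular prior, we can say which of them survive cost minimization.

First, symmetry and uniqueness hold below the critical curvature and fail above it. Uniqueness fails because any permutation of a cheapest scheme is also cheapest.

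Second, continuity fails at the critical curvature whenever $\kappa^*<2$. Fix $\kappa_0\in(\kappa^*,2)$. By Lemma~\ref{lem:D}(ii), there is $r>0$ such that $J_\kappa(z)\ge J_{\kappa_0}(z)\ge0$ for $\|z\|\le r$ and $\kappa\le\kappa_0$. For $\kappa\in(\kappa^*,\kappa_0]$, every minimizer of $J_\kappa$ therefore has $\|z\|>r$. By \eqref{eq:spread}, the spread of the limiting subsidies jumps up from zero as $\kappa$ crosses $\kappa^*$. With smooth noise, Theorem~\ref{thm:range}(iii) shows that this happens already in the unanimity game with three players.

Third, the absence of dominance always survives in the limit. Divide and conquer makes its first player willing to adopt alone at the target, and Theorem~\ref{thm:main}(iii) excludes this.

The results have two limitations. Under a regular prior, the savings from discrimination are of order $\ve$, so the theorems say more about the form of the best policy than about the money at stake when signals are very precise. Also, we do not decide whether $\tilde s$ is cheapest in the boundary case $\kappa=\kappa^*$.

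\section{Extensions}\label{sec:ext}

\subsection{Fixed Noise and Other Objectives}

A Planner may care about coordination itself, beyond the expected number of adopters. Let her value from $n$ adopters be $V(n)$, where $V$ is convex. Taking $V(n)=1_{\{n=N\}}$ gives the probability that everyone adopts. Write $\mathcal V(y)$ for the expectation of $V$ under the switching points $y$. The next result involves no limit.

\begin{proposition}\label{prop:fixed}
Let players be identical and let \eqref{eq:small} hold. Suppose that $m(t)$ and $m(t)g(t-\ve u)$ are nonincreasing in $t\in Y$ for every $|u|\le1/2$. If $S(y)$ is permissible, then so is each symmetric scheme $S(y_i\one)$, and for every convex $V$,
\[
C(y)\ge\frac1N\sum_iC(y_i\one),\qquad \mathcal V(y)\le\frac1N\sum_i\mathcal V(y_i\one).
\]
Hence one of these symmetric schemes gives a value of $\mathcal V-C$ at least as high as $S(y)$ does.
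\end{proposition}

In other words, the Planner does at least as well by drawing one player at random and publicly assigning his switching point to everyone.

The hypotheses hold for every $\ve$ if the prior is uniform. In general, the two functions have derivatives $\kappa(t)-1+O(\ve)$ and $-g(t)+O(\ve)$, with constants that depend only on $g$. So if $\kappa<1$ on $\X$, the proposition applies for all $\ve$ below a bound that depends only on $g$ and $\|w\|$, whatever the number of players and the noise distribution.

\subsection{Heterogeneous Players}

Outside the case of identical players, a common switching point is not cheapest under any prior when noise is small.

\begin{proposition}\label{prop:het}
Put $\kappa=\kappa(\tx)$.
\begin{itemize}
\item[(i)] If $w_i\ne w_j$ for some $i$ and $j$, the outlay under $\tilde s$ exceeds the minimum by an amount bounded away from zero as $\ve\to0$.
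\item[(ii)] If $w_i=w$ and $c_i=c+e_i$ for all $i$, where $\sum_ie_i=0$ and $e\neq0$, then $\tilde s$ is not cheapest for small $\ve$.
\item[(iii)] In case (ii), let the prior be regular and $\kappa<\kappa^*$. Then the limit points of cheapest schemes as $\ve\to0$ satisfy
\[
s_i=c-\tx+\frac{1-\kappa}{2-\kappa}\,e_i+o(\|e\|)\qquad\text{as }\|e\|\to0 .
\]
\end{itemize}
\end{proposition}

Part (i) reflects the familiar gain from ordering heterogeneous players well \citep{bernstein2012,sakovics2012}. Part (iii) contrasts with $\tilde s$, which compensates cost differences one for one. The cheapest scheme leaves the share $1/(2-\kappa)$ with the player, regardless of $N$, $w$, and $F$. This share is the pass-through rate of a monopolist who faces the demand curve $\bar G$ \citep{bulow1983,weyl2013}. Under a uniform prior the Planner covers half of a small cost difference. If $1<\kappa<\kappa^*$, she pays \emph{less} to players with higher costs.

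\section{Concluding Remarks}\label{sec:concl}

Once noise has vanished, equal treatment of identical players is one of many equally expensive ways to induce coordination. With a little noise it is the only cheapest way, provided the prior has a nondecreasing hazard rate. This gives the symmetric scheme of \citet{heijmans2023} a foundation in cost minimization. If the hazard rate is falling at the target, there are games in which discrimination is cheaper.

We have kept to public offers and to externalities that depend only on the number of adopters. It remains open how many distinct subsidy levels a cheapest scheme uses above the critical curvature.

\appendix
\section{Proofs}

\noindent PROOF OF LEMMA~\ref{lem:unique}
\begin{proof}
By \eqref{eq:perm}, action 0 is strictly dominant at signals at or below the left end of $Y$, and action 1 at signals at or above the right end. Against switching points $y_{-i}$, player $i$'s gain from adopting at signal $t\in Y$ is
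\[
u_i(t,y_{-i})=t+s_i-c_i+\E\big[\rho_t(\eta_i)\,(w_i(n)-\ve\eta_i)\big],
\]
where $n=\#\{j\ne i:y_j-\ve\eta_j<t-\ve\eta_i\}$. This is continuous in $(t,y_{-i})$ and nonincreasing in $y_{-i}$.

The ratio $h'(t)/h(t)$ is a weighted average of $g'/g$ over $[t-\ve/2,t+\ve/2]$, so $|\partial_t\rho_t|\le\ve L\rho_t$. Also $\E\rho_t=1$ and $|w_i|\le\|w_i\|$. If $t$ rises by $\Delta>0$ and no $y_j$ rises by more than $\Delta$, then $n$ does not fall. Hence, whenever $y'_j\le y_j+\Delta$ for all $j\neq i$,
\begin{equation}\label{eq:shift}
u_i(t+\Delta,y'_{-i})-u_i(t,y_{-i})\ge\Delta\,\big[1-\ve L(\ve+\|w_i\|)\big]>0 .
\end{equation}
In particular, $u_i$ is strictly increasing in $t$. The best response to $y_{-i}$ is thus to switch at the unique zero of $u_i$ in $Y$, and this zero is continuous and nondecreasing in $y_{-i}$.

Iterate the best-response map from the lowest and from the highest point of $Y^N$. The two sequences are monotone and converge to fixed points $l\le r$. By strategic complementarity, every strategy of player $i$ that survives iterated dominance plays 0 below $l_i$ and 1 above $r_i$. If $\Delta=\max_i(r_i-l_i)$ were positive, then \eqref{eq:shift}, applied to a player attaining the maximum, would contradict $u_i(r_i,r_{-i})=u_i(l_i,l_{-i})=0$. So $l=r$. The solutions of $S(y)=s$ are the fixed points, and all fixed points lie between $l$ and $r$.
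\end{proof}

\noindent PROOF OF LEMMA~\ref{lem:D}
\begin{proof}
Let $\Psi(z)=\E\max_\sigma\sum_iw(\sigma_i)(z_i-\eta_i)$, where $\sigma$ ranges over the assignments of the ranks $0,\dots,N-1$ to the players. This function is convex. Since $w$ is nondecreasing, the maximum is attained at $\sigma_i=R_i$. Ties among the $z_i-\eta_i$ have probability zero, so dominated convergence gives $\nabla\Psi=W$. Therefore $D=\Psi-\Psi(0)$. The ranks form a permutation of $0,\dots,N-1$, so $\sum_iW_i=0$. They depend only on differences of the $z_i$, which gives the invariance claims.

Let $n_{ij}(t)=\#\{l\ne i,j:z_l-\eta_l<t\}$. Condition on $z_i-\eta_i=t$ and use $\Pr(z_j-\eta_j<t)=1-F(z_j-t)$. For $j\ne i$ this gives
\[
\partial_jW_i(z)=-\int f(z_i-t)f(z_j-t)\,\E\big[w(n_{ij}(t)+1)-w(n_{ij}(t))\big]\dd t .
\]
The integral is continuous in $z$, because $f$ is bounded and has at most two discontinuities. As $W_i$ is a function of the differences $z_j-z_i$, it is continuously differentiable, with $\partial_iW_i=-\sum_{j\ne i}\partial_jW_i$. This proves (i).

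At $z=0$ the integral has the same value for all pairs. That value is positive: for almost every $t$ with $f(-t)>0$, the count $n_{ij}(t)$ has full support on $\{0,\dots,N-2\}$, and $w$ is not constant. Part (ii) follows, with $\lambda$ equal to $N$ times this value.

By (ii), there is $r>0$ such that $D(z)\ge\gamma\|z\|^2$ for $\|z\|\le r$. For $\|z\|>r$, convexity gives $D(z)\ge(\|z\|/r)D(rz/\|z\|)$. Together these yield $D\ge\gamma\omega$. Next,
\[
B(z)-D(z)=\int_0^1t\,z^{\top}\nabla^2D(tz)z\dd t .
\]
If $\|z\|>0$, the integrand is nonnegative and is positive for small $t>0$. Finally, $|W_i(z)|\le K\min\{1,\|z\|\}$ and $B(z)=(z-\bar z\one)\cdot W(z)$, so $B\le K\omega$.
\end{proof}

\noindent PROOF OF LEMMA~\ref{lem:expansion}
\begin{proof}
Put $d=\ve z$. The functions $q$, $m$, and $\mu$ have first and second derivatives on $Y$ that are bounded uniformly in $\ve$, and $-q'=h\ge\min g>0$. So \eqref{eq:adopt} implies $|d_i|\le\|d\|$ and, by Taylor's theorem,
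\begin{equation}\label{eq:sumd}
\sum_id_i=O(\|d\|^2).
\end{equation}
For a Lipschitz function $\psi$ on $\X$, let $A_i^\psi(y)=\E[\psi(T_i)w(R_i)]$. By \eqref{eq:S},
\begin{equation}\label{eq:Csplit}
C(y)=\sum_iq(y_i)\big(c-\mu(y_i)\big)-\sum_im(y_i)A_i^g(y).
\end{equation}
By \eqref{eq:sumd}, the first sum differs from its value at $\tx\one$ by $O(\|d\|^2)$.

For the second sum, let $T_i^0=\tx-\ve\eta_i$ and $a^\psi=A_i^\psi(\tx\one)$. The number $a^\psi$ is bounded and does not depend on $i$. Since $\E\,w(R_i^0)=0$,
\begin{align*}
A_i^\psi(y)-a^\psi-\psi(\tx)W_i(z)={}&\E\big[(\psi(T_i)-\psi(T_i^0))\,w(R_i)\big]\\
&+\E\big[(\psi(T_i^0)-\psi(\tx))\,(w(R_i)-w(R_i^0))\big].
\end{align*}
The first term on the right is $O(\|d\|)$. The event $R_i\ne R_i^0$ requires $|\eta_i-\eta_j|\le\|z\|$ for some $j\neq i$, which has probability $O(\|z\|)$. So the second term is $O(\ve\|z\|)=O(\|d\|)$. The same argument applies at $y^t=\tx\one+td$ for every $t\in[0,1]$. Multiplying by $d_i$, summing, and using \eqref{eq:sumd}, we get
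\begin{equation}\label{eq:key}
\sum_id_iA_i^\psi(y^t)=\ve\,\psi(\tx)\,z\cdot W(tz)+O(\|d\|^2).
\end{equation}

We use \eqref{eq:key} twice. With $\psi=g$ and $t=1$, it gives
\begin{equation}\label{eq:partB}
\sum_i\big(m(y_i)-m(\tx)\big)A_i^g(y)=\ve\,m'(\tx)g(\tx)B(z)+O(\|d\|^2).
\end{equation}
Next, $\sum_iA_i^g(y^t)$ is the expectation of $\sum_nw(n)g(T_{(n+1)})$, evaluated at $y^t$. This sum is Lipschitz in $t$. Almost surely the $T_i$ are distinct for all but finitely many $t$, and where they are distinct its derivative is $\sum_id_ig'(T_i)w(R_i)$. So \eqref{eq:key} with $\psi=g'$ gives
\begin{equation}\label{eq:partD}
\sum_iA_i^g(y)-Na^g=\int_0^1\sum_id_iA_i^{g'}(y^t)\dd t=\ve\,g'(\tx)D(z)+O(\|d\|^2).
\end{equation}
Substituting \eqref{eq:partB} and \eqref{eq:partD} into \eqref{eq:Csplit},
\[
C(y)-C(\tx\one)=-\ve\big[m'(\tx)g(\tx)B(z)+m(\tx)g'(\tx)D(z)\big]+O(\|d\|^2).
\]
Finally, $m'(\tx)=-1-q(\tx)h'(\tx)/h(\tx)^2=\kappa(\tx)-1+O(\ve)$, and $m(\tx)g'(\tx)=-\kappa(\tx)g(\tx)+O(\ve)$. Both $B$ and $D$ are $O(\|z\|^2)$, so these two replacements add an error of $O(\ve^2\|z\|^2)$.
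\end{proof}

\noindent PROOF OF LEMMA~\ref{lem:far}
\begin{proof}
By \eqref{eq:Sapprox} and $q=\bar G+O(\ve)$,
\[
C(y)=\sum_i\bar G(y_i)(c-y_i)-\sum_i\bar G(y_i)W_i(z)+O(\ve).
\]
Let $v(t)=t-\bar G(t)/g(t)$, which is nondecreasing by regularity. The function $\bar G(t)(v(\tx)-t)$ has derivative $g(t)(v(t)-v(\tx))$, so it is minimized at $t=\tx$. By \eqref{eq:adopt}, $\sum_i\bar G(y_i)=N\bar G(\tx)+O(\ve)$. Hence
\[
\sum_i\bar G(y_i)(c-y_i)\ge N\bar G(\tx)(c-\tx)-O(\ve)=C(\tx\one)-O(\ve).
\]
Each $T_i$ is within $\ve/2$ of $y_i$, so each $T_{(n)}$ is within $\ve/2$ of $y_{(n)}$. Therefore
\[
\sum_i\bar G(y_i)W_i(z)=\E\sum_nw(n)\bar G(T_{(n+1)})+O(\ve)=\sum_nw(n)\bar G(y_{(n+1)})+O(\ve).
\]
Summation by parts gives
\[
-\sum_{n=0}^{N-1}w(n)\bar G(y_{(n+1)})=\sum_{k=1}^{N-1}\Big(\sum_{n\ge k}w(n)\Big)\big[G(y_{(k+1)})-G(y_{(k)})\big].
\]
Each inner sum is strictly positive, because $w$ is nondecreasing, not constant, and sums to zero. Since $g$ is bounded away from zero, the right side is at least $\gamma\|y\|$.
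\end{proof}

\noindent PROOF OF LEMMA~\ref{lem:uniform}
\begin{proof}
Let $\nu=\#\{i:\xi_i\le0\}$, so that $\xi_{(k)}>0$ if and only if $\nu<k$. Put $\tau_0=0$ and, for $l=1,\dots,M$,
\[
\tau_l=\max\{\xi_{(l)},0\},\qquad I_l=\E[\tau_l-\tau_{l-1}].
\]

\emph{Step 1.} Let $n(t)=\#\{i:\xi_i\le t\}$, and let $n_{-i}(t)$ be the same count without $i$. At $t>0$, the density of $\xi_i$ is $1_{\{t<1-p_i\}}$, and $\xi_i=t$ means $1-U_i=1-p_i-t$. The product of these two quantities is $\Pr(\xi_i>t)$. Hence
\begin{align}
\E[1-U_{[k]}\,;\,\nu<k]&=\sum_i\int_0^\infty\Pr(\xi_i>t)\Pr(n_{-i}(t)=k-1)\dd t\notag\\
&=(M-k+1)\int_0^\infty\Pr(n(t)=k-1)\dd t=(M-k+1)I_k.\label{eq:step1}
\end{align}

\emph{Step 2.} Let $1\le l<M$. Condition on $[l]=i$, on $\xi_i>0$, and on the values of the other $\xi_j$. This fixes $\tau_{l-1}$ and $\tau_{l+1}$, and leaves $\tau_l=\xi_i$ uniform on $(\tau_{l-1},\min\{\tau_{l+1},1-p_i\})$. Its conditional mean is at most $(\tau_{l-1}+\tau_{l+1})/2$. Therefore
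\[
\E[\tau_{l+1}-\tau_l\,;\,\nu<l]\ge\E[\tau_l-\tau_{l-1}\,;\,\nu<l]=I_l .
\]
On the event $\nu=l$ we have $\tau_{l+1}-\tau_l=\tau_{\nu+1}$. So $I_{l+1}\ge I_l+\E[\tau_{\nu+1}\,;\,\nu=l]$. Starting from $I_1=\E[\tau_1\,;\,\nu=0]$, induction gives
\begin{equation}\label{eq:step2}
I_k\ge\E[\tau_{\nu+1}\,;\,\nu<k].
\end{equation}

\emph{Step 3.} Let $\zeta_i=\xi_i-\lfloor\xi_i\rfloor$ and $\zeta=\min_i\zeta_i$. The $\zeta_i$ are independent and uniform on $[0,1)$, so $\E\zeta=1/(M+1)$. Almost surely $\zeta_i=\xi_i$ whenever $\xi_i>0$. Thus $\tau_{\nu+1}\ge\zeta$ on the event $\nu<k$.

On the event $\nu\ge k$, condition on the set $P$ of the $k$ smallest indices $i$ with $\xi_i\le0$. The $M-k$ variables $\zeta_i$ with $i\notin P$ remain independent. Each is uniform on $(0,1-p_i)$ if $i<\max P$, and on $(0,1)$ if $i>\max P$. So the conditional mean of $\zeta$ is at most $1/(M-k+1)$, a bound that also holds when $k=M$. With \eqref{eq:step2}, this gives
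\[
I_k\ge\E\zeta-\E[\zeta\,;\,\nu\ge k]\ge\frac1{M+1}-\frac{\Pr(\nu\ge k)}{M-k+1}.
\]
Substituting into \eqref{eq:step1},
\[
\E[U_{[k]}\,;\,\nu<k]=\Pr(\nu<k)-(M-k+1)I_k\le1-\frac{M-k+1}{M+1}=\frac k{M+1}.\qedhere
\]
\end{proof}

\noindent PROOF OF THEOREM~\ref{thm:range}
\begin{proof}
Section~\ref{sec:uniform} showed that uniform noise gives $\kappa^*=2$. The other claims use only vectors of the form $z=(t,0,\dots,0)$. Write $\phi_N(t)=W_1(t,0,\dots,0)$, so that $B=t\phi_N(t)$ and $D=\int_0^t\phi_N$. Let $\hat F$ and $\hat f$ be the distribution and density of $-\eta_i$. For $w=w^k$,
\begin{equation}\label{eq:phiN}
\phi_N(t)=\frac kN-\E\,\hat F(\theta_N-t),
\end{equation}
where $\theta_N$ is the $k$-th smallest of $-\eta_2,\dots,-\eta_N$.

\emph{Necessity in (i).} Suppose that $B\le2D$ in every game. Fix $\theta\in(-1/2,1/2)$ with $\hat f(\theta)>0$, and let $N\to\infty$ with $k/N\to\hat F(\theta)$. Then $\theta_N\to\theta$ in probability, so $\phi_N(t)$ converges boundedly to $\phi(t)=\hat F(\theta)-\hat F(\theta-t)$. With $\Phi(t)=\int_0^t\phi$, we obtain $t\phi(t)\le2\Phi(t)$ for all $t$. So $\Phi(t)/t^2$ does not increase as $t$ moves away from zero in either direction, and its limit at zero is $\hat f(\theta)/2$. It follows that
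\[
\frac{\hat F(\theta)-\hat F(\theta-t)}{t}\le\frac{2\Phi(t)}{t^2}\le\hat f(\theta)\qquad\text{for all }t\ne0 .
\]
Thus the average of $\hat f$ over any interval with endpoint $\theta$ is at most $\hat f(\theta)$.

Suppose $\hat f$ were positive and not constant on a compact subinterval of $(-1/2,1/2)$. Let $\theta$ minimize it there. The average of $\hat f$ between $\theta$ and a maximizer would exceed $\hat f(\theta)$, a contradiction. So $\hat f$ is constant on every interval on which it is positive. By continuity, it is constant on $[-1/2,1/2]$.

\emph{Part (ii).} Scaling $w$ does not change $\kappa^*$, so take $w=w^{N-1}$. Let $\theta$ be the upper end of the support of $\hat F$. Then $\theta_N\to\theta$ in probability, and \eqref{eq:phiN} shows that $\phi_N(t)$ converges boundedly to $\phi(t)=1-\hat F(\theta-t)$. The function $\Phi(t)=\int_0^t\phi$ is positive for $t>0$. It is infinitely differentiable and vanishes for $t\le0$, so $\Phi(t)=o(t^r)$ as $t\downarrow0$ for every $r$.

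Fix $r>1$. If $t\phi(t)\le r\Phi(t)$ held on $(0,1]$, then $\Phi(t)/t^r$ would be nonincreasing there, giving $\Phi(t)\ge\Phi(1)t^r$. That is impossible, so some $t>0$ has $t\phi(t)>r\Phi(t)$. At this $t$ we have $B>rD$ for all large $N$, and hence $\kappa^*<r/(r-1)$. As $r$ is arbitrary, $\kappa^*\to1$.

\emph{Part (iii).} Let $\beta(p)$ be the expectation of $w$ under the binomial distribution with parameters $N-1$ and $p$. Then $\phi_N(t)=\int\hat f(u-t)\beta(\hat F(u))\dd u$. Integrating by parts twice,
\[
\phi_N''(0)=\int\hat f''\,\beta(\hat F)=-\int\hat f'\hat f\,\beta'(\hat F)=\frac12\int\hat f^{\,3}\beta''(\hat F).
\]
For $p\in(0,1)$, the number $\beta''(p)$ is a combination of the second differences of $w$ with strictly positive weights. These differences have a common sign and are not all zero, so $\phi_N''(0)\ne0$. Now
\[
2D-B=2\int_0^t\phi_N-t\phi_N(t)=-\tfrac16\phi_N''(0)\,t^3+o(t^3),
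\]
which is negative for small $t$ of a suitable sign. Hence $\kappa^*<2$.
\end{proof}

\noindent PROOF OF PROPOSITION~\ref{prop:fixed}
\begin{proof}
By \eqref{eq:shift}, the common subsidy $S_1(t\one)$ is decreasing in $t$. Let $j$ have the highest switching point and $l$ the lowest. Then $R_j\ge R_j^0$ and $R_l\le R_l^0$, so for every $i$,
\[
S_j(y)\le S_1(y_j\one)\le S_1(y_i\one)\le S_1(y_l\one)\le S_l(y).
\]
Condition \eqref{eq:perm} confines all subsidies to one interval, so $S(y_i\one)$ is permissible.

Fix a realization of the errors without ties. Call a pair $(i,j)$ \emph{inverted} if $R_i<R_j$ and $R_i^0>R_j^0$. Suppose the numbers $b_i$ satisfy $b_i\ge b_j$ for every inverted pair. Then, for every nondecreasing $v$,
\begin{equation}\label{eq:rearr}
\sum_ib_i\,v(R_i)\le\sum_ib_i\,v(R_i^0).
\end{equation}
Indeed, the ranking $R$ can be turned into $R^0$ by successive swaps of adjacent players who form an inverted pair. Each swap changes the sum by $(b_i-b_j)(v(n+1)-v(n))\ge0$ for some $n$.

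First take $b_i=m(y_i)g(T_i)$ and $v=w$. An inverted pair has $T_i<T_j$ and $\eta_i<\eta_j$, so $t=T_j+\ve\eta_i$ satisfies $y_i<t<y_j$. The two monotonicity assumptions give
\[
b_i\ge m(t)g(t-\ve\eta_i)=m(t)g(T_j)\ge b_j .
\]
Take expectations in \eqref{eq:rearr} and substitute into \eqref{eq:Csplit}. With $R_i^0$ in place of $R_i$, player $i$'s contribution to \eqref{eq:Csplit} is $C(y_i\one)/N$ by symmetry. This proves the first inequality.

Next take $b_i=\bar G(T_i)$ and $v(n)=V(n+1)-V(n)$. As the state rises, players adopt in the order of their ranks, so $\mathcal V(y)=V(0)+\E\sum_ib_iv(R_i)$. The second inequality follows from \eqref{eq:rearr} in the same way.
\end{proof}

\noindent PROOF OF PROPOSITION~\ref{prop:het}
\begin{proof}
(i) The average of $\sum_iw_i(\sigma_i)$ over all rankings $\sigma$ is zero. If the sum were the same for all $\sigma$, then exchanging the ranks of $i$ and $j$ would show that $w_i-w_j$ is constant, and hence zero by normalization. So some ranking has $\sum_iw_i(\sigma_i)>0$. Take $z_i=\sigma_i$, which makes $R_i=\sigma_i$ almost surely. By \eqref{eq:Sapprox}, the feasible translate of $z$ saves $\bar G(\tx)\sum_iw_i(\sigma_i)+O(\ve)$.

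(ii) The feasible set does not depend on the costs $c_i$. Relative to identical players, the outlay gains the term $\sum_ie_iq(y_i)$. For feasible $y$ with $z$ bounded, Lemma~\ref{lem:expansion} therefore gives
\[
C(y)-C(\tx\one)=\ve\,g(\tx)\big[J_\kappa(z)-e\cdot z\big]+O(\ve^2).
\]
At $z=te$ the bracket is $O(t^2)-t\sum_ie_i^2$, which is negative for small $t>0$. The feasible translate of this vector is cheaper than $\tx\one$ for small $\ve$.

(iii) The added term is at most $K\|e\|\,\|y\|$ in absolute value, so Lemma~\ref{lem:far} remains valid for small $\|e\|$. As in the proof of Theorem~\ref{thm:main}(iii), every limit point has the form $s_i=c+e_i-\tx-W_i(z)$, where $z$ minimizes $J_\kappa(z)-e\cdot z$. By \eqref{eq:Jpos},
\[
\gamma\,\omega(z)\le J_\kappa(z)\le e\cdot z\le N\|e\|\,\|z\|,
\]
so $\|z\|=O(\|e\|)$ as $\|e\|\to0$. By Lemma~\ref{lem:D}, $z\cdot\nabla W_i(z)=W_i(z)+o(\|z\|)$. The first-order condition and \eqref{eq:grad} then give $(2-\kappa)W_i(z)=e_i+o(\|e\|)$. Since $\kappa<\kappa^*\le2$, the formula follows.
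\end{proof}

\begin{thebibliography}{99}

\bibitem[Bernstein and Winter(2012)]{bernstein2012}
Bernstein, S. and E. Winter (2012). Contracting with heterogeneous externalities. \emph{American Economic Journal: Microeconomics} 4(2), 50--76.

\bibitem[Bulow and Pfleiderer(1983)]{bulow1983}
Bulow, J. and P. Pfleiderer (1983). A note on the effect of cost changes on prices. \emph{Journal of Political Economy} 91, 182--185.

\bibitem[Carlsson and van Damme(1993)]{carlsson1993}
Carlsson, H. and E. van Damme (1993). Global games and equilibrium selection. \emph{Econometrica} 61, 989--1018.

\bibitem[Chan(2025)]{chan2025}
Chan, L. T. (2025). Weight-ranked divide-and-conquer contracts. \emph{Theoretical Economics} 20, 857--882.

\bibitem[Frankel et al.(2003)]{fmp2003}
Frankel, D., S. Morris, and A. Pauzner (2003). Equilibrium selection in global games with strategic complementarities. \emph{Journal of Economic Theory} 108, 1--44.

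\bibitem[Halac et al.(2021)]{halac2021}
Halac, M., E. Lipnowski, and D. Rappoport (2021). Rank uncertainty in organizations. \emph{American Economic Review} 111, 757--786.

\bibitem[Heijmans(2023)]{heijmans2023}
Heijmans, R. J. R. K. (2023). Unraveling coordination problems. arXiv:2307.08557.

\bibitem[Leister et al.(2022)]{leister2022}
Leister, C. M., Y. Zenou, and J. Zhou (2022). Social connectedness and local contagion. \emph{Review of Economic Studies} 89, 372--410.

\bibitem[Luo and Yang(n.d.)]{luoyang}
Luo, D. and M. Yang (n.d.). The optimal structure of securities under coordination frictions. Working paper.

\bibitem[Morris et al.(2023)]{mot2023}
Morris, S., D. Oyama, and S. Takahashi (2023). Global game selections in binary-action supermodular games. Working paper.

\bibitem[Morris et al.(2016)]{msy2016}
Morris, S., H. S. Shin, and M. Yildiz (2016). Common belief foundations of global games. \emph{Journal of Economic Theory} 163, 826--848.

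\bibitem[Myerson(1981)]{myerson1981}
Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[S\'akovics and Steiner(2012)]{sakovics2012}
S\'akovics, J. and J. Steiner (2012). Who matters in coordination problems? \emph{American Economic Review} 102, 3439--3461.

\bibitem[Segal(2003)]{segal2003}
Segal, I. (2003). Coordination and discrimination in contracting with externalities: Divide and conquer? \emph{Journal of Economic Theory} 113, 147--181.

\bibitem[Weyl and Fabinger(2013)]{weyl2013}
Weyl, E. G. and M. Fabinger (2013). Pass-through as an economic tool: Principles of incidence under imperfect competition. \emph{Journal of Political Economy} 121, 528--583.

\bibitem[Winter(2004)]{winter2004}
Winter, E. (2004). Incentives and discrimination. \emph{American Economic Review} 94, 764--773.

\end{thebibliography}

\end{document}
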